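# On estimating a multi-component chirp model with equal chirp rates and o(N) components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla, Kundu, Mitra and Grover studied strong consistency and asymptotic normality of the least squares estimators (LSEs) for a fixed, known number $p$ of chirps with a common chirp rate. We prove both properties, with the same covariance formula and the same noise assumption, when $p$ grows with the sample size $N$ at any rate $p=o(N)$. The result covers all amplitudes bounded above and below, and all but a vanishing fraction of chirp rates and separated frequency configurations. The order $o(N)$ cannot be improved. A penalised criterion identifies $p$ almost surely in the same range. For typical parameters with $p=o(N/\log N)$, an algorithm using $O(pN^3\log N)$ operations reproduces the LSEs of all $3p+1$ parameters.

**Keywords:** Equal chirp rates, diverging number of components, least squares, strong consistency, asymptotic normality, order selection.

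## I. Introduction

We study the real-valued model

$$y(n)=\sum_{k=1}^p\Big(A_k^0\cos(\alpha_k^0n+\beta^0n^2)+B_k^0\sin(\alpha_k^0n+\beta^0n^2)\Big)+X(n),\qquad n=1,\dots,N.\tag{1}$$

Each component has its own amplitudes and frequency, all components share the chirp rate $\beta^0$, and $X(n)$ is stationary noise. The model describes multipath propagation of a chirp and the radar return of a moving target with many scatterers [1], [2]. In such applications $p$ need not be small. The imaging example in [1] fits twenty components to records of length 64.

The closest earlier work is that of Shukla, Kundu, Mitra and Grover [1]. For fixed and known $p$, their Theorems 1 and 2 state strong consistency and asymptotic normality of the LSEs and of two sequential estimators. The sequential estimators need distinct amplitudes, and their limit laws are derived from a number-theoretic conjecture. Neither is efficient for the frequencies. Estimation of $p$ is left open there.

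Other work on the asymptotics of chirp and sinusoidal models also keeps the number of components fixed; see [3], [4] and, more recently, [5], [6]. For complex sinusoids without a chirp, [7] and [8] give error bounds that allow many components and match the Cramér–Rao bound up to logarithms. Linear expansions of M-estimators of growing dimension are developed in [9]. We know of no limit theorem for (1) with growing $p$.

Two difficulties arise when $p$ grows. First, a real chirp is the sum of a complex chirp and its conjugate, and each component interferes with all $p$ conjugates. Termwise bounds control this only for $p=o(\sqrt N)$, which is the square-root barrier familiar from spikes and sines [10]. Second, one must exclude every wrong chirp rate, combined with every choice of $p$ fitted frequencies. Our aims are:

- to prove consistency and asymptotic normality for every $p=o(N)$, with $p$ unknown;
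- to show that this range is the largest possible;
- to compute the LSEs at a cost linear in $p$.

We use neither an ordering of the amplitudes nor a conjecture. We borrow the extrapolation method of Bourgain and Tzafriri [11], [12], Maurey's empirical method [13] as used in compressed sensing [14], and the idea of sample compression [15].

Section II gives the assumptions, the estimators and the theorems. Section III contains examples and Section IV concludes. All proofs are in the appendices.

## II. Estimation Methodology

The true parameter $\theta^0$, including $p$, may depend on $N$. Limits are taken as $N\to\infty$. The letters $C$ and $\kappa$ denote large and small positive constants independent of $N$. We write $|\cdot|$ for the Euclidean norm of a vector, and for the distance of a frequency from $2\pi\mathbb Z$. For sequences on $\{1,\dots,N\}$ put

$$\langle v,w\rangle=\frac1N\sum_nv(n)\overline{w(n)},\quad \|v\|^2=\langle v,v\rangle,\quad t=\frac nN,\quad e_\alpha(n)=e^{i\alpha n},\quad \chi_\beta(n)=e^{i\beta n^2}.$$

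With $z_k=A_k-iB_k$, the signal with parameter $\theta$ is $s_\theta=\operatorname{Re}(\chi_\beta\sum_kz_ke_{\alpha_k})$. We abbreviate $\chi=\chi_{\beta^0}$, $e_k=e_{\alpha_k^0}$, $f=\sum_kz_k^0e_k$ and $s^0=\operatorname{Re}(\chi f)$. Interference with the conjugates is measured by $[v,w]=N^{-1}\sum_n\chi(n)^2v(n)w(n)$, because

$$2\langle\operatorname{Re}(\chi v),\operatorname{Re}(\chi w)\rangle=\operatorname{Re}\big(\langle v,w\rangle+[v,w]\big).\tag{2}$$

Let $\mu(\delta)=\sup_\alpha|\langle\chi_\delta,e_\alpha\rangle|$ and $\mu_N=\mu(2\beta^0)$. Let $\Delta=\min_{k\ne l}|\alpha_k^0-\alpha_l^0|$, with $\Delta=\pi$ if $p=1$.

### A. Assumptions

**Assumption 1.** $X(n)=\sum_{j\in\mathbb Z}a(j)\epsilon(n-j)$ with $0<\sum|a(j)|<\infty$. The $\epsilon(n)$ are i.i.d. with mean zero, variance $\sigma^2>0$ and a finite fourth moment. We put $c=\sum a(j)^2$.

**Assumption 2.** For fixed $m,M>0$ we have $m\le|z_k^0|\le M$ for all $k$. Further, $\beta^0\in[0,\pi/2]$, $\mu_N\to0$ and $N\Delta\to\infty$.

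Assumption 1 is that of [1]. Assumption 2 implies $p=o(N)$, since $p\Delta\le2\pi$.

Fix an integer $L\ge1$. A family of frequencies is *spread* if no open arc of length $1/N$ contains more than $L$ of them. Let $V(j)$ be the set of sums $\sum\zeta_le_{\alpha_l}$ with at most $j$ terms, spread frequencies and $|\zeta_l|\le1$. Define

$$\operatorname{Res}(\xi,R)=\{k:\ |\alpha_k^0-\alpha_l^0-\xi|\le R/N\text{ for some }l\}.$$

**Assumption 3.** For all fixed integers $r\ge0$ and $h$:

- (a) the operator norm of the matrix $([t^re_{2h\beta^0}e_k,e_l])_{k,l\le p}$ tends to zero;
- (b) $\sum_{k\in T}|[t^rv,e_k]|=o(|T|)$, uniformly over nonempty $T\subset\{1,\dots,p\}$ and $v\in V(|T|)$;
- (c) if $\mu(\delta_N)\to0$, then $\sum_k|\langle\chi_{\delta_N}e_k,v\rangle|=o(p)$, uniformly over $v\in V(p)$;
- (d) $|\operatorname{Res}(\xi,R)|=o(p)$ for each fixed $R$ and $\xi\in\pi\mathbb Q\setminus2\pi\mathbb Z$.

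This assumption does not involve the amplitudes, and Theorem 3 proves it for typical frequencies. For bounded $p$, parts (a)–(c) follow from termwise bounds. Thus a fixed parameter with nonzero amplitudes satisfies Assumptions 2 and 3 whenever $\beta^0$ and the differences $\alpha_k^0-\alpha_l^0$, $k\neq l$, lie outside $\pi\mathbb Q$.

### B. LSEs

Call $\theta$ *admissible* if $\beta\in[0,\pi/2]$, all $|z_k|\le2M$, and the frequencies are spread. The last restriction is void when $p\le L$, and is weaker than the separation imposed on fitted sinusoids by Walker [16]. The LSE $\hat\theta$ minimises $\|y-s_\theta\|^2$ over admissible $\theta$ with $p$ components.

### C. Penalised LSEs

When $p$ is unknown, fix $\lambda\in(0,m^2/2)$ and minimise

$$Q_\lambda(\theta)=\|y-s_\theta\|^2+\lambda p'$$

over admissible $\theta$ with any number $p'$ of components. Let $\hat p$ be the selected number.

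### D. Scan-and-Refine Estimators

The following procedure does not use $p$. As in [8], a coarse scan is followed by gradient steps. A parameter with $p'$ components is represented by $\vartheta=((A_k,B_k,N\alpha_k)_k,\sqrt{p'}N^2\beta)$. Write $J_\vartheta$ for the derivative of the signal in these coordinates, and $J_\vartheta^*$ for its adjoint. Put $\phi_0(t)=2\sin^2\pi t$. The small constants $\eta,\varsigma$ and the large constants $R_0,K_0$ depend only on $m$ and $M$.

- **Step 1.** For each $\beta$ in a grid of mesh $\eta/N^2$ in $[0,\pi/2]$, compute $Y(\alpha)=2\langle y,\phi_0\chi_\beta e_\alpha\rangle$ on a Fourier grid of $O(N)$ points and mesh at most $\eta/N$.
- **Step 2.** While the largest remaining $|Y(\alpha)|$ is at least $m/2$, record the component $(z,\alpha)=(Y(\alpha),\alpha)$ and delete the grid points within $R_0/N$ of $\alpha$. This gives a starting point $\vartheta_0$.
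- **Step 3.** Repeat $\vartheta\leftarrow\vartheta+\varsigma J_{\vartheta_0}^*(y-s_\vartheta)$ a total of $\lceil K_0\log N\rceil$ times. After each step, clip every $A_k$, $B_k$, $N\alpha_k$ and $N^2\beta$ to within $\eta^{1/3}$ of its starting value.
- **Step 4.** Among the admissible results of Step 3, take one with the least $Q_\lambda$. Apply $\lceil K_0\log N\rceil$ steps $\vartheta\leftarrow\vartheta+\varsigma J_\vartheta^*(y-s_\vartheta)$, and call the outcome $\tilde\theta$.

### E. Main Theorems

Errors are measured by the vector $u=(u_1,\dots,u_p,u_0)\in\mathbb R^{3p+1}$, where

$$u_k=(A_k-A_k^0,\ B_k-B_k^0,\ \omega_k),\qquad\omega_k=N(\alpha_k-\alpha_k^0),\qquad u_0=\sqrt p\,N^2(\beta-\beta^0).$$

Let $\hat u$ and $\tilde u$ correspond to $\hat\theta$ and $\tilde\theta$. Write $S(u)=s_\theta$ and $J=S'(0)$. Define the symmetric matrix $H$ by

$$u^\top Hu=\frac12\sum_{k=1}^p\int_0^1\big|z_k-z_k^0+iz_k^0(\omega_kt+u_0t^2/\sqrt p)\big|^2dt.\tag{3}$$

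Its eigenvalues lie in $[\kappa,C]$. Apart from the order of the coordinates and the factor $\sqrt p$, the vector $\sqrt N\hat u$ is the scaled error in [1, Theorem 2], and $c\sigma^2H^{-1}$ is the matrix $2c\sigma^2\Sigma_1$ given there.

**Theorem 1.** Under Assumptions 1–3, almost surely $\hat p=p$ for all large $N$. After relabelling the components,

$$|\hat u|^2=\sum_{k=1}^p\big(|\hat z_k-z_k^0|^2+N^2|\hat\alpha_k-\alpha_k^0|^2\big)+pN^4(\hat\beta-\beta^0)^2\xrightarrow{a.s.}0.$$

Both conclusions hold for every admissible sequence with $Q_\lambda(\theta)\le Q_\lambda(\theta^0)+o(1)$.

*Proof.* See Appendix B.

**Theorem 2.** Let Assumptions 1–3 hold, and let $b=(b_1,\dots,b_p,b_0)$ be any sequence of unit vectors in $\mathbb R^{3p+1}$.

(i) The whole error vector is asymptotically linear:

$$\sqrt N\,\big|\hat u-(J^*J)^{-1}J^*X\big|=O_P\big(\sqrt{p/N}\big).\tag{4}$$

(ii) Put $\tau_N^2=N\operatorname{Var}\langle X,JH^{-1}b\rangle$. If $\liminf\tau_N>0$, then $\sqrt N\,b^\top\hat u/\tau_N\xrightarrow d\mathcal N(0,1)$.

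(iii) Suppose that the noise is white, or that for all fixed $R$ and integers $h\ne0$,

$$\sum_{k\in\operatorname{Res}(2h\beta^0,R)}\big(|b_k|^2+1/p\big)\to0.\tag{5}$$

Then

$$\frac{\sqrt N\,b^\top\hat u}{(c\sigma^2\,b^\top H^{-1}b)^{1/2}}\xrightarrow d\mathcal N(0,1).\tag{6}$$

*Proof.* See Appendix C.

**Theorem 3.** Let $\beta^0$ and the frequencies be random, with $\Delta\ge\Delta_N$ and $N\Delta_N\to\infty$. Suppose that each frequency has conditional density at most a fixed $K$, given $\beta^0$ and the other frequencies. Suppose also that $p\mu_N^2\to0$ in probability. Then there are sets $\mathcal G_N$ of values of $(\beta^0,\alpha_1^0,\dots,\alpha_p^0)$, with probability tending to one, such that every sequence chosen from them satisfies $\mu_N\to0$ and Assumption 3.

*Proof.* See Appendix D.

**Corollary 1.** Let $p=o(N)$, and take any $\Delta_N$ with $N\Delta_N\to\infty$ and $p\Delta_N\le\pi/2$. Give the frequencies the uniform law on $\{\Delta\ge\Delta_N\}$. Let $\beta^0$ be independent of them and uniform on $[0,\pi/2]$, or fixed with $\beta^0/\pi$ badly approximable. Let Assumption 1 hold. Then, outside sets of vanishing probability and for all amplitudes with $m\le|z_k^0|\le M$, the conclusions of Theorem 1 hold, and (6) holds for any preassigned sequence $b$. In particular,

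$$N^{5/2}\Big(\sum_{k=1}^p|z_k^0|^2\Big)^{1/2}(\hat\beta-\beta^0)\xrightarrow d\mathcal N(0,360c\sigma^2).\tag{7}$$

*Proof.* See Appendix D.

**Theorem 4.** Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and let $m\le|z_k^0|\le M$.

(i) Suppose that $\mu_N\to0$ but $N\Delta\not\to\infty$. The latter holds for every choice of frequencies when $p\ne o(N)$. Then there are unit vectors $b$, and parameters $\theta^1$ with coordinates $|u|=O(N^{-1/2})$, such that no estimator satisfies (6) both under $\theta^0$ and, centred at $\theta^1$, under $\theta^1$.

(ii) Fix $\beta^0$ and the moduli $|z_k^0|$, and let the frequencies and phases be independent and uniform. The mean of the efficient Fisher information for $\beta^0$ is at most

$$\frac{1+o(1)}{1+(p-1)/N}\cdot\frac{N^5\sum_k|z_k^0|^2}{360\sigma^2}.$$

*Proof.* See Appendix E.

**Theorem 5.** Let Assumptions 1–3 hold, and suppose that

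$$\sup_{|x|\le1}\ \sup_\alpha\big|[\phi_0e^{ixt^2}f,e_\alpha]\big|\to0.\tag{8}$$

Almost surely, for all large $N$, the estimator $\tilde\theta$ has $p$ components, costs $O(pN^3\log N)$ arithmetic operations, and satisfies $|\tilde u-\hat u|\le1/N$. Hence Theorems 1 and 2 hold for $\tilde\theta$.

Condition (8) holds whenever $p\mu_N\to0$. For independent uniform phases, it holds in probability whenever $p\mu_N^2\log N\to0$. In the setting of Corollary 1 this allows $p=o(N/\log N)$.

*Proof.* See Appendix F.

**Remark.** In Gaussian white noise the Fisher information for $u$ is $NJ^*J/\sigma^2$, and $J^*J-H\to0$ in operator norm by (10) below. So (6) attains the Cramér–Rao bound for every linear function of the parameters. Theorem 4(i) shows that both the separation and the order $o(N)$ are necessary for this covariance formula. Theorem 4(ii) shows that the loss at $p\asymp N$ affects the chirp rate itself.

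## III. Examples

The examples below are analytic; no simulations are reported.

### A. Many components

Inverting (3) gives the asymptotic variance of $N^{3/2}(\hat\alpha_k-\alpha_k^0)$ as

$$\frac{24c\sigma^2}{|z_k^0|^2}+\frac{360c\sigma^2}{\sum_l|z_l^0|^2}.$$

As $p\to\infty$ the second term vanishes, and each frequency is estimated as well as if $\beta^0$ were known. The limit is one sixteenth of the value $384c\sigma^2/|z_k^0|^2$ stated in [1] for the sequential combined estimator.

### B. Some frequencies must be excluded

Take $p=2$, frequencies $(\alpha,\alpha+\pi)$, amplitudes $(z_1,z_2)=(2,i)$ and chirp rate $\beta\neq\pi/4$. The sequence $\chi_{\pi/2}$ equals $1$ at even $n$ and $i$ at odd $n$. Hence the same real signal has chirp rate $\pi/2-\beta$, frequencies $(-\alpha,\pi-\alpha)$ modulo $2\pi$, and amplitudes $((3-3i)/2,(1+i)/2)$.

For $0<\alpha<\pi$ and $0<\beta<\pi/2$, both parameters meet the assumptions of [1]. So a condition such as Assumption 3(d) is needed for consistency even when $p$ is fixed.

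### C. Multipath signals

Copies of one chirp with integer delays have frequency differences in $2\beta^0\mathbb Z$, so (5) can fail. In coloured noise the variance is then given by Theorem 2(ii).

## IV. Conclusion

For typical parameters, the least squares theory of model (1) extends from a fixed known number of components to an unknown number $p=o(N)$, and its covariance formula extends no further. The scan-and-refine estimator reaches the same limit law for all parameters. Its guarantee stops a factor $\log N$ short of the statistical range, and we do not know whether this gap can be closed. We make no claim about the two sequential estimators of [1] when $p$ grows.

## Appendix A: Preliminary Results

### A. Known tools

*Large sieve.* For a trigonometric polynomial $F$ of degree at most $N$, put $\|F\|_q=(N\int_0^{2\pi}|F|^q)^{1/q}$. For spread frequencies and $q=2,4$,

$$\sum_l|F(\alpha_l)|^q\le C\|F\|_q^q.$$

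This follows by averaging over arcs of length $1/N$ and using Bernstein's inequality. If $F(\alpha)=\langle v,e_\alpha\rangle$, then $\|F\|_2^2=2\pi\|v\|^2$. Hence $\sum_l|\langle v,e_{\alpha_l}\rangle|^2\le C\|v\|^2$ and, dually, $\|\sum\zeta_le_{\alpha_l}\|\le C|\zeta|$. If $v$ is supported on $\eta N$ consecutive integers, then $\sum_k|\langle v,e_k\rangle|^2\le(\eta+2\pi/(N\Delta))\|v\|^2$ by [17].

*Weyl sums* [18]. If $|\delta/2\pi-a/q|\le q^{-2}$ with $a,q$ coprime, then

$$\mu(\delta)\le C(q^{-1/2}+q^{1/2}/N).\tag{9}$$

Apply Dirichlet's theorem with denominators up to a small multiple of $N^2$. It shows that $\mu(\delta)\ge\eta$ forces $\delta=2\pi a/q+x/N^2$, with $q$ and $|x|$ bounded in terms of $\eta$.

*Maurey's lemma* [13]. Let $\mathcal D$ be a finite subset of the unit ball of an $L^2$ or $L^4$ space. Every point of its convex hull is within $C/\sqrt n$ of an average of $n$ members of $\mathcal D$. There are at most $(e(1+|\mathcal D|/n))^n$ such averages.

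*Atomic norm.* Let $\|v\|_A$ be the infimum of $\sum|\zeta_l|$ over representations $v=\sum\zeta_le_{\alpha_l}$ on $\{1,\dots,N\}$. This norm is submultiplicative and dominates $\max_n|v(n)|$. Also $|[v,w]|\le\mu_N\|v\|_A\|w\|_A$. The Fourier series of the triangular wave gives $\|t\|_A\le1$.

Each $e_\alpha$ is therefore within $e^{\pi/8}-1<1/2$ of some $e_{2\pi j/(8N)}$ in this norm. Iterating this approximation shows that $v\in3\|v\|_A\operatorname{conv}\mathcal D$ for every $v$, where $\mathcal D$ consists of the $32N$ sequences $i^ae_{2\pi j/(8N)}$.

### B. Lemmas

Assumptions 1–3 are in force in this subsection and in Appendices B, C and F. Let $R=R_N\to\infty$ with $R\le N\Delta/3$. Let $I_k$ be the arc of radius $R/N$ about $\alpha_k^0$. For $g=\sum\zeta_le_{\alpha_l}$, let $g_k$ be the sum of the terms with $\alpha_l\in I_k$.

**Lemma 1.** For fixed $\phi\in C[0,1]$, uniformly over $g$ with spread frequencies,

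$$\sum_k|\langle g-g_k,\phi e_k\rangle|^2=o(|\zeta|^2).$$

*Proof.* Suppose first that $\phi$ is smooth with compact support in $(0,1)$. Two summations by parts give $|\langle e_\alpha,\phi\rangle|\le C_\phi(N|\alpha|)^{-2}$. The matrix $\langle e_{\alpha_l},\phi e_k\rangle1\{\alpha_l\notin I_k\}$ then has absolute row and column sums $O(1/R)$, and Schur's test applies.

A general $\phi$ is the sum of such a function and a remainder $\phi'$ that is at most $\eta$ on $[\eta,1-\eta]$ and bounded independently of $\eta$ elsewhere. The large sieve gives $\sum_k|\langle g,\phi'e_k\rangle|^2\le C(\eta+o(1))|\zeta|^2$. Also $\sum_k|\langle g_k,\phi'e_k\rangle|^2\le\|\phi'\|^2\sum_k\|g_k\|^2$, which has the same bound. Let $\eta\to0$. ∎

For $w=\sum_kW_k(t)e_k$ with entire functions $W_k$, called *envelopes*, put $\|W_k\|_\circ=\max_{|t|\le2}|W_k(t)|$ over complex $t$, and $|w|_*^2=\sum_k\|W_k\|_\circ^2$. The $r$th Taylor coefficient of $W_k$ is at most $2^{-r}\|W_k\|_\circ$. Hence

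$$\|w\|\le C|w|_*,\qquad\|w\|_A\le2\sum_k\|W_k\|_\circ\le2\sqrt p\,|w|_*.$$

**Lemma 2.** Uniformly over such $w$ and $w'$, and for each fixed integer $h$,

$$\langle w,w'\rangle=\sum_k\int_0^1W_k\overline{W_k'}\,dt+o(|w|_*|w'|_*),\qquad[e_{2h\beta^0}w,w']=o(|w|_*|w'|_*).$$

*Proof.* Expand both sets of envelopes in powers of $t$. For each pair of powers $(r,r')$, use Lemma 1 or Assumption 3(a). That term is at most $C2^{-r-r'}|w|_*|w'|_*$, so dominated convergence applies. ∎

By (2), (3) and Lemma 2,

$$\|J^*J-H\|_{\rm op}\to0.\tag{10}$$

For $\nu\in\mathbb R^{3p+1}$ put $\bar\nu_k=|\nu_k|+|\nu_0|/\sqrt p$, so that $\sum_k\bar\nu_k^2\le2|\nu|^2$. Suppose $\max_k\bar u_k\le1$. Differentiation shows that $S'(u)\nu$, $(S'(u)-J)\nu$ and $S''(u)[\nu,\nu]$ have the form $\operatorname{Re}(\chi w)$, with, respectively,

$$\|W_k\|_\circ\le C\bar\nu_k,\qquad \|W_k\|_\circ\le C\bar u_k\bar\nu_k,\qquad \|W_k\|_\circ\le C\bar\nu_k^2.\tag{11}$$

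In particular,

$$\|S(u)-S(0)-Ju\|\le C\Big(\sum_k\bar u_k^4\Big)^{1/2}.\tag{12}$$

**Lemma 3.** Almost surely, $\sup|\langle X,\chi_\beta v\rangle|\to0$, where the supremum is over all $\beta$ and all $v$ with $\|v\|\le1$ and $\|v\|_A\le\sqrt p$.

*Proof.* Fix $\eta>0$. Maurey's lemma with $n=\lceil Cp/\eta^2\rceil=o(N)$, together with a grid of mesh $\eta/N^2$ for $\beta$, gives a $C\eta$-net of the sequences $\chi_\beta v$ with $e^{o(N)}$ elements. By the ergodic theorem, $\|X\|$ is almost surely bounded.

Split $\epsilon(n)$ into a bounded centred part and a centred part of variance at most $\eta^2$. Let $X=X'+X''$ be the corresponding split. The ergodic theorem gives $\limsup\|X''\|\le C\eta$. For each net element $w$, Hoeffding's inequality gives $P(|\langle X',w\rangle|>\eta)\le4e^{-\kappa_\eta N}$. By the Borel–Cantelli lemma, the upper limit of the supremum is at most $C\eta$. ∎

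**Lemma 4.** Let $z_N^0$ and $z_N$ be bounded, with $|z_N^0|\ge m$. Let $|\omega_N|\le\pi N$, and let $x$ be a fixed real number. If $\langle z_N^0e^{ixt^2}-z_Ne^{i\omega_Nt},t^r\rangle\to0$ for every $r\ge0$, then $x=0$, $\omega_N\to0$ and $z_N-z_N^0\to0$.

*Proof.* Pass to any subsequence on which the three sequences have limits $z^0$, $z$ and $\omega\in[-\infty,\infty]$. If $\omega$ is infinite, summation by parts gives $\langle e^{i\omega_Nt},t^r\rangle\to0$. All moments of $e^{ixt^2}$ on $[0,1]$ would then vanish, which is impossible. So $\omega$ is finite and $z^0e^{ixt^2}=ze^{i\omega t}$ on $[0,1]$. This forces $x=\omega=0$ and $z=z^0$. ∎

## Appendix B: Strong Consistency

The first two subsections are deterministic. They concern an admissible sequence $\theta$ with $p+d$ components. Write $s_\theta=\operatorname{Re}(\chi_\beta g)$ and $\rho=s^0-s_\theta$, and assume

$$\mathcal E:=\|\rho\|^2+\lambda d\le o(p).\tag{13}$$

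Then $d\le o(p)$, so $g/(2M)$ is a sum of two members of $V(p)$.

### A. Locating the chirp rate

We show that $N^2(\beta-\beta^0)\to0$. It suffices to do so along some subsequence of an arbitrary subsequence.

For $T\subset\{1,\dots,p\}$ put $\psi_T=\operatorname{Re}(\chi\sum_{k\in T}z_k^0e_k)$. By Lemma 2, both $\langle s^0,\psi_T\rangle$ and $\|\psi_T\|^2$ equal $\frac12\sum_T|z_k^0|^2+o(p)$. Hence

$$\|\rho\|^2\ge2\langle\rho,\psi_T\rangle-\|\psi_T\|^2\ge\tfrac12m^2|T|-2\langle s_\theta,\psi_T\rangle-o(p).\tag{14}$$

Suppose that both $\mu(\beta^0-\beta)$ and $\mu(\beta^0+\beta)$ tend to zero. Assumption 3(c) then gives

$$2\langle s^0,s_\theta\rangle=\operatorname{Re}\langle\chi_{\beta^0-\beta}f,g\rangle+\operatorname{Re}\langle\chi_{\beta^0+\beta}f,\bar g\rangle=o(p).$$

Now (14) with $T=\{1,\dots,p\}$ contradicts (13), because $d\ge-p$ and $\lambda<m^2/2$.

Replacing $(\beta,g)$ by $(-\beta,\bar g)$ does not change $s_\theta$. After this reflection if necessary, (9) gives a subsequence on which

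$$\delta:=\beta^0-\beta=\delta_0+(x_0+o(1))/N^2,$$

with fixed $\delta_0\in\pi\mathbb Q$ and $x_0\in\mathbb R$. The sequence $\chi_{\delta_0}$ is periodic. So $\chi_{\delta_0}=\sum_{\xi\in\Xi}\gamma_\xi e_\xi$, where $\Xi\subset\pi\mathbb Q$ is a finite set of distinct frequencies and all $\gamma_\xi\ne0$.

By the large sieve and polynomial approximation, Assumption 3(b) extends from $t^r$ to any uniformly convergent sequence of continuous weights. Also $V(p)$ is invariant under multiplication by any $e_\xi$. Hence, for fixed $\phi\in C[0,1]$ and $\xi$,

$$\sum_k|[\phi e_\xi\chi_{-a\delta}v,e_k]|=o(p)\qquad(a=1,2;\ v=f,g).\tag{15}$$

By Assumption 3(d), we may let $R\to\infty$ so slowly that the sets $\operatorname{Res}(\xi-\xi',2R)$, for distinct $\xi,\xi'\in\Xi$, contain $o(p)$ indices in total. Let $\mathcal K$ be the set of remaining indices. The arcs $I_k+\xi$, for $k\in\mathcal K$ and $\xi\in\Xi$, are pairwise disjoint. Let $g_{k\xi}$ be the part of $g$ with frequencies in $I_k+\xi$.

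Let $T$ consist of those $k\in\mathcal K$ for which no arc $I_k+\xi$ contains a fitted frequency. Then $|T|\ge-d-o(p)$. Since $s_\theta=\operatorname{Re}(\chi\chi_{-\delta}g)$, equation (2), Lemma 1 and (15) give $\langle s_\theta,\psi_T\rangle=o(p)$. Now (13) and (14) give $(m^2/2-\lambda)(-d)\le o(p)$. Therefore $d=o(p)$ and $\|\rho\|^2=o(p)$.

The large sieve now gives $\sum_k|\langle\rho,\chi_\beta\phi e_\xi e_k\rangle|=o(p)$. Moreover,

$$2\langle\rho,\chi_\beta\phi e_\xi e_k\rangle=\langle\chi_\delta f-g,\phi e_\xi e_k\rangle+\overline{[\phi e_\xi(\chi_{-\delta}f-\chi_{-2\delta}g),e_k]}.$$

Use (15) for the second term. For the first, apply Lemma 1 to $e_{-\xi}g$ and to each $e_{\xi'-\xi}f$. We obtain

$$\sum_{k\in\mathcal K}\big|\gamma_\xi z_k^0\langle e^{ix_0t^2},\phi\rangle-\langle g_{k\xi},\phi e_\xi e_k\rangle\big|=o(p).\tag{16}$$

The choice $\phi=e^{ix_0t^2}$ shows that all but $o(p)$ of the $|\Xi||\mathcal K|$ arcs contain a fitted frequency. There are only $p+o(p)$ fitted frequencies. So $|\Xi|=1$, hence $|\gamma_\xi|=1$, and all but $o(p)$ arcs contain exactly one fitted frequency.

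Sum (16) over $\phi=t^r$ with weights $2^{-r}$. Each sum is $O(p)$ uniformly in $r$, so the total is $o(p)$. We can therefore choose a singly occupied arc $k=k_N$ whose summand tends to zero for every $r$. Lemma 4 gives $x_0=0$.

Finally, $|\Xi|=1$ means that $\chi_{\delta_0}$ has linear phase, so $\delta_0\in\pi\mathbb Z$. If the reflection had been made, $\beta^0$ would be within $o(N^{-2})$ of $0$ or $\pi/2$, contrary to $\mu_N\to0$. So it was not made. Then $|\beta^0-\beta|\le\pi/2$ gives $\delta_0=0$, and $x:=N^2(\beta-\beta^0)\to0$.

### B. Matching the components

Take $R=N\Delta/3$ and a small constant $\eta_0$. Call $k$ *matched* if $I_k$ contains exactly one fitted frequency and the error of that component satisfies $|u_k|\le\eta_0$. Let $\mathcal B$ be the set of unmatched indices and $j=|\mathcal B|$. Let $v$ be the sum of the $j+d$ unmatched terms of $g$. Put $u_k=0$ for $k\in\mathcal B$, $u_0=\sqrt p\,x$, and

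$$D^2=|u|^2+j+d_+.$$

Then

$$\rho=\operatorname{Re}\big(\chi(w-e^{ixt^2}v)\big),\qquad |w|_*+\|v\|\le CD,\qquad\|v\|_A\le C\sqrt p\,D,\tag{17}$$

where $W_k=z_k^0-z_ke^{i(\omega_kt+xt^2)}$ for matched $k$, and $W_k=z_k^0$ otherwise. We prove that $\mathcal E\ge\kappa D^2$ for large $N$.

The large sieve gives $\|S(u)-s_\theta\|\le C(j+d_+)^{1/2}$. By (10) and (12), $\|S(u)-s^0\|\ge(\kappa-C\eta_0-o(1))|u|$. Fixing $\eta_0$ small enough, we get

$$|u|\le C\big(\|\rho\|+(j+d_+)^{1/2}\big).\tag{18}$$

Suppose $j>2d_+$. Then $v/(2M)$ is a sum of two members of $V(j)$. Let $w'=\sum_{k\in\mathcal B}W_k'e_k$, where the $W_k'$ are polynomials with bounded degrees and coefficients. Insert (17) into (2). Apply Lemma 2 to $w$, and apply Lemma 1 and Assumption 3(b) to $v$. Since $x\to0$,

$$2\langle\rho,\operatorname{Re}(\chi w')\rangle=\operatorname{Re}\sum_{k\in\mathcal B}\langle z_k^0e_k-g_k,W_k'e_k\rangle+o(D\sqrt j).\tag{19}$$

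At most $(j+d)/2$ arcs contain two or more fitted frequencies. So at least $j/4$ indices $k\in\mathcal B$ have at most one. By Lemma 4, arguing by contradiction, there are constants $r_0$ and $\eta_1>0$ with the following property. For large $N$, each such $k$ has some $r\le r_0$ with $|\langle z_k^0e_k-g_k,t^re_k\rangle|\ge\eta_1$.

For these $k$ take $W_k'$ to be the unimodular multiple of $t^r$ that makes the summand in (19) positive. Take $W_k'=0$ for the others. Then $\eta_1j/4\le C\sqrt j\,\|\rho\|+o(D\sqrt j)$, so $\sqrt j\le C\|\rho\|+o(D)$. Together with (18), this gives

$$D^2\le C(\|\rho\|^2+d_+).\tag{20}$$

If $j\le2d_+$, then (20) follows from (18) alone.

For $d\ge0$, (20) gives $\mathcal E\ge\kappa D^2$. For $d<0$ we have $j\ge|d|>0$, and the set $T\subset\mathcal B$ of indices with empty arcs has at least $|d|$ elements. By (19) and Lemma 2,

$$\|\rho\|^2\ge2\langle\rho,\psi_T\rangle-\|\psi_T\|^2\ge\tfrac12m^2|d|-o(D^2).$$

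With (20), this gives $\mathcal E\ge(1-2\lambda/m^2-o(1))\|\rho\|^2\ge\kappa D^2$.

### C. Proof of Theorem 1

Work on the almost sure event on which Lemma 3 holds and $\|X\|$ is bounded. Let $Q_\lambda(\theta)\le Q_\lambda(\theta^0)+o(1)$. Both the LSE and the penalised LSE satisfy this, because $\theta^0$ is admissible for large $N$. Since $y-s_\theta=X+\rho$,

$$\lambda d\le\|X\|^2+o(1),\qquad\mathcal E\le2|\langle X,\rho\rangle|+o(1).$$

The first inequality shows that $\theta$ has $O(p)$ components. Lemma 3, applied to $f/(C\sqrt p)$ and $g/(C\sqrt p)$, gives $\langle X,\rho\rangle=o(\sqrt p)$. So (13) holds.

By (17) and Lemma 3 we now have $\langle X,\rho\rangle=o(D)$. Thus $\kappa D^2\le o(D)+o(1)$, and $D\to0$. The integers $j$ and $d_+$ eventually vanish. As $j+d\ge0$, we get $d=0$, and $|u|\to0$. ∎

## Appendix C: Asymptotic Normality

### A. Linearisation

Let $\ell(u)=\frac12\|y-S(u)\|^2$. Its Hessian is

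$$\ell''(u)[\nu,\nu]=\|S'(u)\nu\|^2-\langle X+S(0)-S(u),S''(u)[\nu,\nu]\rangle.$$

By (11), $S''(u)[\nu,\nu]=\operatorname{Re}(\chi w)$ with $\|w\|\le\|w\|_A\le C|\nu|^2$. So (10), (11) and Lemma 3 give $\ell''(u)=H+O(|u|)+o(1)$ in operator norm, almost surely. On a ball about $0$ of fixed radius, the eigenvalues of $\ell''$ therefore eventually lie in $[\kappa,C]$.

Since $\mu_N\to0$, both $N^2\beta^0$ and $N^2(\pi/2-\beta^0)$ tend to infinity. By Theorem 1, $\hat u$ is eventually an interior point of the admissible set, so $\ell'(\hat u)=0$.

For deterministic $\psi$, Assumption 1 gives $E|\langle X,\psi\rangle|^4\le C\|\psi\|^4/N^2$. Put $u^*=(J^*J)^{-1}J^*X$. Each coordinate of $u^*$ has the form $\langle X,\psi\rangle$ with $\|\psi\|\le C$. Hence $E(\bar u_k^*)^4\le C/N^2$ and $E|u^*|^2\le Cp/N\to0$.

The residual $X-Ju^*$ is a deterministic orthogonal projection of $X$. So the variables

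$$Z_k=\sum_{r\ge0}2^{-r}|\langle X-Ju^*,\chi t^re_k\rangle|$$

also satisfy $EZ_k^4\le C/N^2$. Since this residual is orthogonal to the range of $J$,

$$-\ell'(u^*)\nu=\langle X-Ju^*,(S'(u^*)-J)\nu\rangle-\langle S(u^*)-S(0)-Ju^*,S'(u^*)\nu\rangle.$$

By (11), (12) and the Cauchy–Schwarz inequality, with probability tending to one,

$$|\ell'(u^*)|^2\le C\sum_k\big((\bar u_k^*)^2Z_k^2+(\bar u_k^*)^4\big)=O_P(p/N^2).$$

Strong convexity gives $|\hat u-u^*|\le C|\ell'(u^*)|$. This proves (4).

### B. The limit law

Put $\psi=JH^{-1}b$. By (4), (10) and the moment bound above, $\sqrt N\,b^\top\hat u=\sqrt N\langle X,\psi\rangle+o_P(1)$. The main term is a weighted sum of the $\epsilon(j)$, with weights $N^{-1/2}\sum_n\psi(n)a(n-j)$.

We have $\max_n|\psi(n)|\le C\sqrt p$, so the largest weight is $O(\sqrt{p/N})\to0$. Lindeberg's theorem gives (ii).

### C. The variance

Let $\gamma(h)$ be the autocovariance of $X$, which is absolutely summable. Then

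$$\tau_N^2=\sum_h\gamma(h)\,\frac1N\sum_{1\le n,\,n+h\le N}\psi(n)\psi(n+h).$$

The inner averages are bounded. By (10), the term $h=0$ equals $c\sigma^2b^\top H^{-1}b+o(1)$. This settles white noise. Under (5), it remains to show that the average tends to zero for each fixed $h\ne0$.

Write $\psi=\operatorname{Re}(\chi w)$ with quadratic envelopes $W_k$. In $H$, the $k$th block is coupled only to $u_0$, through entries of size $O(p^{-1/2})$. The $k$th block of the equation $H\nu=b$ therefore gives $\|W_k\|_\circ\le C(|b_k|+p^{-1/2})$.

Next, $\psi(\cdot+h)=\operatorname{Re}(\chi e_{2h\beta^0}w')$, where $w'$ has quadratic envelopes and $|w'|_*\le C$. The boundary terms contribute $O(p/N)$. By (2) and Lemma 2, the average equals $\frac12\operatorname{Re}\langle e_{2h\beta^0}w',w\rangle+o(1)$.

Let $R\to\infty$ so slowly that (5) still holds. Lemma 1, applied to the frequencies $\alpha_l^0+2h\beta^0$, bounds the last inner product by

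$$C\Big(\sum_{k\in\operatorname{Res}(2h\beta^0,R)}\|W_k\|_\circ^2\Big)^{1/2}+o(1)\to0.$$

This proves (iii). ∎

## Appendix D: Typical Frequencies

We prove Theorem 3. By conditioning, we may take $\beta^0$ to be a deterministic sequence with $p\mu_N^2\to0$. Assumption 3 consists of countably many conditions. By a diagonal argument, it suffices to prove each of them in probability.

We use $p=o(N)$ throughout. We also use the following consequence of the density bound. If a set $E$ of Lebesgue measure $|E|$ is determined by the frequencies with indices outside $T$, then

$$P(\alpha_k^0\in E\text{ for all }k\in T)\le(K|E|)^{|T|}.\tag{21}$$

### A. Assumption 3(a)

Each matrix entry has the form $F(\alpha_k^0+\alpha_l^0)$ with $\int|F|^2\le2\pi/N$. The expected squared Frobenius norm is therefore at most $Cp^2/N$. This settles $p\le N^{1/3}$. Assume now that $p>N^{1/3}$, so that $\mu_N\le N^{-1/6}$.

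Round each frequency to the grid $2\pi\mathbb Z/N$. For large $N$ the rounded values are distinct. Expand each rounding factor $e^{i\omega t}$, $|\omega|\le\pi$, in powers of $t$. By dominated convergence, it suffices to treat, for each fixed $r$, the principal submatrix on the rounded frequencies of

$$B=\big([t^re_{2h\beta^0}e_{2\pi a/N},e_{2\pi a'/N}]\big)_{a,a'=1}^N.$$

This matrix has norm at most $1$ and entries at most $\mu_N$.

Generate the frequencies in turn by rejection sampling from i.i.d. uniform proposals. Each proposal is accepted with conditional probability $1/(2\pi K)$. With probability tending to one, an independent Poisson number of proposals with mean $4\pi Kp$ suffices. These proposals occupy the grid cells independently, each with probability $\varrho\le Cp/N$. Let $B_\varrho$ be the principal submatrix on the occupied cells. It suffices to bound its norm.

We follow the extrapolation method of [11], [12]. Let $q=\lceil\log N\rceil$. The function $\varrho\mapsto E\operatorname{tr}(B_\varrho B_\varrho^*)^q$ is a polynomial of degree at most $2q$, bounded by $N$ on $[0,1]$. Bernstein's ellipse bound and Cauchy's estimate show that its coefficients are at most $6^{2q}N$.

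Expanding the trace shows that the coefficient of $\varrho^j$ is also at most $N^j(2q\mu_N)^{2q}$. Use the second bound for $j\le q/6$ and the first for $j>q/6$. This gives

$$\big(E\|B_\varrho\|_{\rm op}^{2q}\big)^{1/(2q)}\le C\big(qN^{-1/12}+\varrho^{1/12}\big)\to0.$$

### B. Assumption 3(b)

Fix $r$ and $\eta>0$. Put $j=|T|$ and $F_v(\alpha)=[t^rv,e_\alpha]$. If $j\le\eta/\mu_N$, the sum in (b) is at most $j^2\mu_N\le\eta j$. So consider $\eta/\mu_N<j\le p$. Put $\varepsilon=(j\mu_N^2)^{1/4}$. Then $\varepsilon\to0$ and $\varepsilon j\to\infty$, uniformly in $j$.

For $v\in\mathcal D$ we have $\sup|F_v|\le\mu_N$ and $\|F_v\|_2\le C$, so $\|F_v\|_4\le C\mu_N^{1/2}$. Also $V(j)\subset3j\operatorname{conv}\mathcal D$. Apply Maurey's lemma with $n=\lceil\varepsilon j\rceil$, and replace each average that is used by a nearby member of $V(j)$. We obtain a deterministic set $\mathcal N_j\subset V(j)$ such that every $v\in V(j)$ has some $v'\in\mathcal N_j$ with

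$$\|F_v-F_{v'}\|_4^4\le Cj^4\mu_N^2/(\varepsilon j)^2=C\varepsilon^2j.$$

Since $p\mu_N^2\le1$, we have $p/j\le\varepsilon^{-4}$. Hence, uniformly in $j$,

$$\log|\mathcal N_j|\le2\varepsilon j\log\frac{CN}{\varepsilon j}\le2\varepsilon j\Big(\log\frac{CN}p+5\log\frac1\varepsilon\Big)=o\Big(j\log\frac Np\Big).$$

For $v'\in\mathcal N_j$ we have $\|F_{v'}\|_2^2\le Cj$. So the set $\{|F_{v'}|>\eta\}$ has measure at most $Cj/(N\eta^2)$. By (21), it contains at least $\eta^2j$ true frequencies with probability at most $(Cp/(N\eta^4))^{\eta^2j}$. The sum of these bounds over $v'$ and $j$ is at most $\sum_{j\ge1}(p/N)^{\eta^2j/2}\to0$.

Outside this exceptional event, Hölder's inequality and the large sieve give, for all $T$ and $v$,

$$\sum_{k\in T}|F_v(\alpha_k^0)|\le\eta j+(\eta^2j)^{1/2}(Cj)^{1/2}+j^{3/4}(C\varepsilon^2j)^{1/4}\le(C\eta+o(1))j.$$

### C. Assumption 3(c)

Fix a small $\eta>0$. We find $\mu_0>0$ such that, with probability tending to one, the sum in (c) is at most $C\eta p$ for all $v\in V(p)$ and all $\delta$ with $\mu(\delta)\le\mu_0$.

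First fix one such $\delta$, with $\mu_0^2\le\eta^5$. For $\zeta\in\mathbb R^p$ put

$$\mathcal L(\zeta,v)=\sum_k\zeta_k\langle\chi_\delta e_k,v\rangle,\qquad\mathcal M(\zeta)=\sup_{v\in V(p)}|\mathcal L(\zeta,v)|.$$

The sum in (c) is at most twice the maximum of the seminorm $\mathcal M$ over sign vectors.

*One sign vector has small seminorm.* Put $F(x)=\langle\chi_\delta,e_x\rangle$ and $\Lambda(\alpha)=N\int|F(x)|^2|F(x+\alpha)|^2dx$. Then $\Lambda(0)\le2\pi\mu_0^2$ and $\int\Lambda=4\pi^2/N$. Let $Z_k=\sum_{l<k}\Lambda(\alpha_k^0-\alpha_l^0)$.

The large sieve gives $0\le Z_k\le C_1$. Given the earlier frequencies, $Z_k$ has mean at most $Cp/N$. By convexity, $(N/p)^{Z_k/C_1}$ has conditional mean at most $C$. Hence

$$P\Big(\sum_kZ_k>\eta^5p\Big)\le C^p(p/N)^{\eta^5p/C_1}.\tag{22}$$

Outside this event, average over independent uniform signs $\zeta$. Hölder's inequality and the large sieve give

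$$E_\zeta\mathcal M(\zeta)^4\le Cp^3E_\zeta\Big\|\sum_k\zeta_kF(\cdot-\alpha_k^0)\Big\|_4^4\le Cp^3\Big(p\Lambda(0)+2\sum_kZ_k\Big)\le C\eta^5p^4.$$

So some sign vector $\zeta'$ has $\mathcal M(\zeta')\le\eta p$.

*Every sign vector has small seminorm.* Suppose that a sign vector has $\mathcal M(\zeta)\ge7\eta p$. Let $T=\{k:\zeta_k=\zeta_k'\}$, and let $\zeta_T$ be the restriction of $\zeta$ to $T$, extended by zero. Then $\zeta_T=(\zeta+\zeta')/2$, so $\mathcal M(\zeta_T)\ge3\eta p$.

In a fixed countable dense subset of $V(p)$, let $v$ be the first element with $|\mathcal L(\zeta_T,v)|>2\eta p$. It depends only on $T$, $\zeta_T$ and the frequencies indexed by $T$. Since $\zeta_{T^c}=\zeta_T-\zeta'$, we have $|\mathcal L(\zeta_{T^c},v)|\ge\eta p$.

On the other hand, $\sum_k|\langle\chi_\delta e_k,v\rangle|^2\le Cp$. So at least $\eta^2p/C$ of the frequencies indexed by $T^c$ lie in

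$$E=\{\alpha:|\langle\chi_\delta e_\alpha,v\rangle|>\eta/2\},\qquad|E|\le Cp/(N\eta^2).$$

Apply (21), and sum over $T$, $\zeta_T$ and the set of indices falling in $E$. The probability of this configuration is at most

$$8^p\big(Cp/(N\eta^2)\big)^{\eta^2p/C}.\tag{23}$$

*Uniformity in $\delta$.* For large $N$, the sum of (22) and (23) is at most $(p/N)^{\kappa p}$, where $\kappa>0$ depends on $\eta$ but not on $\mu_0$. Put $p_0=3/\kappa$. For $p_0\le p\le N/e$ this bound is $O(N^{-3})$.

Moving $\delta$ by $\eta/N^2$ changes the sum in (c) by at most $C\eta p$. So a union bound over a net of $O(N^2)$ points of $\{\mu(\delta)\le\mu_0\}$ settles $p\ge p_0$. For $p<p_0$ the sum is at most $p^2\mu_0$, and we require in addition that $\mu_0\le\eta/p_0$.

### D. Assumption 3(d) and Corollary 1

If $N|\xi|>R$, the density bound gives

$$P(k\in\operatorname{Res}(\xi,R))\le2KRp/N\to0.\tag{24}$$

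Markov's inequality gives (d), and Theorem 3 is proved. ∎

In Corollary 1, each conditional density is at most $1/(2\pi-2p\Delta_N)\le1/\pi$. By Dirichlet's theorem, $|\beta^0/\pi-a/q|\le1/(qN)$ for some coprime $a$ and $q\le N$. Then (9) gives $\mu_N^2\le C/q$.

If $\beta^0/\pi$ is badly approximable, then $q\ge\kappa N$. If $\beta^0$ is uniform, then $P(q\le\eta N)\le C\eta$. In both cases $N\mu_N^2=O_P(1)$, so $p\mu_N^2\to0$ in probability and Theorem 3 applies.

In both cases we also have $N|2h\beta^0|\to\infty$ in probability for $h\ne0$. By (24), the left side of (5) has mean tending to zero. Shrink $\mathcal G_N$ so that (5) holds for the given $b$ and for the last coordinate vector. Theorems 1 and 2 now apply.

Finally, the squared distance of $t^2$ from the affine functions in $L^2[0,1]$ is $1/180$. So (3) gives $(H^{-1})_{00}=360p/\sum_k|z_k^0|^2$, which yields (7). ∎

## Appendix E: Necessity of the Growth Condition

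### A. Proof of Theorem 4(i)

Relabel and pass to a subsequence on which $N(\alpha_2^0-\alpha_1^0)\to\omega\in\mathbb R$ and $z_1^0,z_2^0$ converge. Consider directions $\nu$ that change $z_1$, $N\alpha_1$ and $z_2$ by $\zeta_1$, $\omega_1$ and $\zeta_2$. By (2) and $\mu_N\to0$,

$$\|J\nu\|^2=\nu^\top H\nu+\operatorname{Re}\int_0^1(\zeta_1+iz_1^0\omega_1t)\,\overline{\zeta_2}\,e^{-i\omega t}dt+o(|\nu|^2).$$

The integrals $\int_0^1e^{-i\omega t}dt$ and $\int_0^1te^{-i\omega t}dt$ never vanish together. So we can choose $\nu$ with $\nu^\top H\nu=1$ and $\|J\nu\|\le1-\kappa$.

Let $\theta^1$ have coordinates $\nu/\sqrt N$, and put $b=H\nu/|H\nu|$. The matrix $H$ changes by $O(N^{-1/2})$ between $\theta^0$ and $\theta^1$. Suppose an estimator $\check u$ satisfied (6) at both points. Then $\sqrt N\,\nu^\top H\check u/\sigma$ would have the limits $\mathcal N(0,1)$ and $\mathcal N(1/\sigma,1)$. The total variation distance between the two laws of the data would be at least $2\Phi(1/(2\sigma))-1-o(1)$, where $\Phi$ is the standard normal distribution function.

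These laws are Gaussian, and their means are at Euclidean distance $\|J\nu\|+o(1)$. Their total variation distance is thus at most $2\Phi((1-\kappa)/(2\sigma))-1+o(1)$, a contradiction. ∎

### B. Proof of Theorem 4(ii)

Put $P(t)=t^2-t+1/6$ and $\varrho=(p-1)/N$. Define

$$\psi=\operatorname{Re}\Big(\chi\sum_liz_l^0Pe_l\Big),\qquad\psi'=\operatorname{Re}\Big(\chi\sum_liz_l^0\sum_{k\ne l}\langle Pe_l,e_k\rangle e_k\Big).$$

Both $\psi'$ and $N^{-2}\partial_\beta s^0-\psi$ lie in the span of the derivatives with respect to the amplitudes and frequencies. So the efficient information is at most $\sigma^{-2}N^5\|\psi-\psi'/(1+\varrho)\|^2$.

Averaging over the phases removes the conjugate terms in (2) and all cross terms between different $l$. For uniform $\alpha$ we have $E|\langle v,e_\alpha\rangle|^2=\|v\|^2/N$ and $E\langle v,e_\alpha\rangle e_\alpha=v/N$. With $I=\frac12\|P\|^2\sum_l|z_l^0|^2$, it follows that

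$$E\|\psi\|^2=I,\qquad E\langle\psi,\psi'\rangle=\varrho I,\qquad E\|\psi'\|^2\le(\varrho+\varrho^2)I.$$

Thus $E\|\psi-\psi'/(1+\varrho)\|^2\le I/(1+\varrho)$. Since $\|P\|^2\to1/180$, the result follows. ∎

## Appendix F: The Scan-and-Refine Estimator

Work on the almost sure event of Appendix B. Consider the grid value $\beta=\beta^0+x/N^2$ with $|x|\le\eta$. Let $G(\omega)=\int_0^1\phi_0(t)e^{-i\omega t}dt$. Then $G(0)=1$ and $|G(\omega)|\le1-\kappa\min(\omega^2,1)$. Choose $R_0\ge1$ so that $M|G(\omega)|\le m/4$ for $|\omega|\ge R_0/2$.

Two summations by parts give $|\langle\phi_0e^{-ixt^2},e_\alpha\rangle|\le C(N|\alpha|)^{-2}$. By (8), Lemma 3 and $N\Delta\to\infty$, uniformly in $\alpha$,

$$Y(\alpha)=z_k^0\,G(N(\alpha-\alpha_k^0))+O(\eta)+o(1),$$

where $\alpha_k^0$ is the true frequency nearest to $\alpha$. For small $\eta$, Step 2 therefore records exactly one component for each $k$, with $|u_k|=O(\sqrt\eta)$. The clipping box of Step 3 contains $u=0$, and $\max_k\bar u_k\le C\eta^{1/3}$ on this box.

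By (10) and (11), the map in Step 3 has derivative $\mathrm{Id}-\varsigma(H+O(\eta^{1/3})+o(1))$ on the box. For small $\varsigma$ and $\eta$ it is a contraction with a fixed ratio, and clipping preserves this. It moves the point $0$ by at most $\varsigma|J_{\vartheta_0}^*X|$, which is $o(1)$ by (11) and Lemma 3.

The initial error is $O(\sqrt p)$. So for large $K_0$, Step 3 ends with $|u|=o(1)$. This result is admissible and has $Q_\lambda\le Q_\lambda(\theta^0)+o(1)$.

The candidate chosen in Step 4 satisfies the same inequality. By Theorem 1 it has $p$ components and $|u|\to0$. It thus lies in the ball of Appendix C on which the eigenvalues of $\ell''$ are in $[\kappa,C]$. Gradient descent converges geometrically to $\hat u$ from there, which gives $|\tilde u-\hat u|\le1/N$ for large $K_0$.

For every grid value of $\beta$, the large sieve shows that Step 2 records at most $C\|y\|^2=O(p)$ components. Steps 1–3 then cost $O(pN\log N)$ operations, using the fast Fourier transform in Step 1. There are $O(N^2)$ grid values.

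Finally, the quantity in (8) is a sum of $p$ terms, each of modulus at most $C\mu_N$. This settles the case $p\mu_N\to0$. For independent uniform phases, Hoeffding's inequality bounds the probability that it exceeds $\varepsilon$ at a given $(x,\alpha)$ by $4\exp(-\kappa\varepsilon^2/(p\mu_N^2))$. It is $Cp$-Lipschitz in $(x,N\alpha)$. A union bound over a net of size polynomial in $N$ completes the proof. ∎

## References

1. A. Shukla, D. Kundu, A. Mitra and R. Grover, "On estimating parameters of a multi-component chirp model with equal chirp rates," arXiv:2302.07098.
2. S. Barbarossa, A. Scaglione and G. B. Giannakis, "Product high-order ambiguity function for multicomponent polynomial-phase signal modeling," *IEEE Trans. Signal Process.* 46, 1998.
3. D. Kundu and S. Nandi, "Parameter estimation of chirp signals in presence of stationary noise," *Statistica Sinica* 18, 2008.
4. A. Lahiri, D. Kundu and A. Mitra, "Estimating the parameters of multiple chirp signals," *J. Multivariate Anal.* 139, 2015.
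5. M. Wei, J. Li, Y. Wang, H. Chen, L. Gao and H. Liu, "Deterministic DTFT interpolation for joint frequency and chirp-rate estimation: cell-uniform efficiency and threshold analysis," arXiv:2608.01756.
6. Z. Naik and D. Kundu, "Least absolute deviations estimation for sinusoidal models," arXiv:2606.13242.
7. Q. Li and G. Tang, "Approximate support recovery of atomic line spectral estimation: a tale of resolution and precision," arXiv:1612.01459.
8. A. Fannjiang, W. Li and W. Liao, "Optimality of Gradient-MUSIC for spectral estimation," arXiv:2504.06842.
9. X. He and Q.-M. Shao, "On parameters of increasing dimensions," *J. Multivariate Anal.* 73, 2000.
10. J. A. Tropp, "On the linear independence of spikes and sines," arXiv:0709.0517.
11. J. Bourgain and L. Tzafriri, "On a problem of Kadison and Singer," *J. Reine Angew. Math.* 420, 1991.
12. J. A. Tropp, "The random paving property for uniformly bounded matrices," *Studia Math.* 185, 2008.
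13. G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.
14. M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.* 61, 2008.
15. N. Littlestone and M. Warmuth, "Relating data compression and learnability," technical report, 1986.
16. A. M. Walker, "On the estimation of a harmonic component in a time series with stationary independent residuals," *Biometrika* 58, 1971.
17. H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika* 20, 1973.
18. H. Fiedler, W. Jurkat and O. Körner, "Asymptotic expansions of finite theta series," *Acta Arith.* 32, 1977.
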